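# A Short Proof that Multilevel Weighted Round Robin is Pessimistically WEF1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider indivisible goods allocated down a tree of agents with positive weights. Leaves have nonnegative additive utilities, and the utility of an internal node is the sum of its children's utilities. Lucet, Benabbou, Beynier and Maudet proved that Multilevel Weighted Round Robin (MWRR) is weighted envy-free up to one good (WEF1) between siblings, provided that each node evaluates a sibling's bundle by its worst distribution among the node's own leaves. We give a short, self-contained proof of this theorem. We fix a utility threshold, compare two item counts by looking at a single iteration of the algorithm, and integrate over the threshold. The proof needs no induction, no division of the run into phases, and no alignment of the two nodes' picks. On trees of height one, it proves the classical WEF1 guarantee of Weighted Round Robin.

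## 1 Introduction

Resources often reach their users through intermediaries. A university, for instance, divides equipment among faculties, which divide it among departments. Each unit compares its share with those of the units that have the same parent, taking their entitlements into account. Multilevel fair allocation [6, 7] models this situation by a tree with weighted nodes.

An internal node consumes nothing itself. To evaluate a sibling's bundle, it must imagine how the items would be distributed among its own leaves. Lucet et al. [7] propose a pessimistic, an agnostic and an optimistic way to do so, and hence three versions of WEF1. Their main positive result [7, Theorem 4] is that MWRR achieves the pessimistic version when leaves have additive utilities and internal nodes are utilitarian. They also show that the other two versions can be unattainable. In this paper, we show that the positive result follows from a chain of three immediate inequalities.

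**Related work.** Weighted Round Robin is due to Chakraborty, Igarashi, Suksompong and Zick [2, Theorem 3.3]. Their proof of WEF1 cuts the run into phases and establishes, by induction, an inequality involving maxima over later phases. The proof in [7] carries this induction over to trees. A related two-level model is studied in [5].

The closest works to ours are two shorter proofs for the monolevel case. Wu, Zhang and Zhou [10, Lemma A.2] let the agents consume items in continuous time, and compare two step functions after a shift. Teh [9] uses the same representation for mixed manna. Manurangsi, Suksompong and Yokoyama [8, Proposition 1] keep the phases, prove an inequality for their prefixes, and apply Abel's summation formula. We compare these proofs with ours in Section 3.2.

Counting the values above a threshold is a standard device, and we do not claim it. It underlies first-order stochastic dominance, and it is in the spirit of zero-one principles such as that of Azar and Richter [1]. Moreover, Chakraborty, Schmidt-Kraepelin and Suksompong [3, Theorem 3.1] showed that a picking sequence guarantees WEF1 as soon as it does so for identical 0/1 utilities. They derive this from the induction of [2]. Our argument performs a reduction of this kind directly, which makes the induction unnecessary.

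**Contributions.** We give a new proof of [7, Theorem 4] in its full generality: any tree, any positive weights, and any nonnegative additive utilities at the leaves (Theorem 1). The proof covers every tie-breaking rule and every intermediate allocation, and it relies on no earlier result. A small change gives a pessimistic multilevel version of the WEF$(1-\lambda,\lambda)$ guarantee of [4], for a variant of MWRR with shifted scores (Proposition 1). We also recover [7, Theorem 3], which concerns leaves with identical utilities below each child of the root (Corollary 1).

## 2 Model

We use the model of [7], with a set $\mathcal G$ of $m$ indivisible goods.

**Hierarchical structure.** The agents are the $n\ge 2$ nodes of a tree with root $1$. Node $i$ has a weight $w_i>0$ and a set of children $\mathcal C(i)$. Two distinct children of the same node are *siblings*. The *leaves of $i$* are the leaves of the subtree rooted at $i$, and $\mathcal L(i)$ denotes their set. In particular, $\mathcal L(x)=\{x\}$ for a leaf $x$.

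**Allocations.** Each node passes items on to its children.

**Definition 1 (Multilevel allocation).** A *multilevel allocation* $\pi$ gives a bundle $\pi(i)\subseteq\mathcal G$ to each node $i$, so that $\pi(1)=\mathcal G$ and the children of each internal node $i$ hold disjoint subsets of $\pi(i)$. It is *complete* if these subsets cover $\pi(i)$ for every internal node $i$.

**Utility model.** Each leaf $x$ has a utility $u_x(g)\ge0$ for each item $g$, and $u_x(S)=\sum_{g\in S}u_x(g)$. An internal node adds up the utilities of its children. The utility of any node $j$ is therefore
$$v_j(\pi)=\sum_{x\in\mathcal L(j)}u_x(\pi(x)).$$

**Estimated utility functions.** A node can evaluate a bundle in three ways.

**Definition 2 (Estimates).** The *pessimistic* estimate $\check v_j(S)$ and the *optimistic* estimate $\hat v_j(S)$ are the minimum and the maximum total utility of the leaves of $j$, over all ways of distributing all of $S$ among them. The *agnostic* estimate $\bar v_j(S)$ is the expectation of $u_x(S)$, where the leaf $x$ is reached from $j$ by repeatedly moving to a child chosen with probability proportional to its weight.

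Only the pessimistic estimate is needed before Section 4. Since each item can be assigned separately to a leaf that values it least,
$$\check v_j(S)=\sum_{g\in S}\ \min_{x\in\mathcal L(j)}u_x(g).\tag{1}$$

**Fairness.** Envy is measured between siblings.

**Definition 3 (M[pess]-WEF1).** An allocation $\pi$ is *M[pess]-WEF1* if, for all siblings $j,k$ with $\pi(k)\neq\emptyset$, some $g\in\pi(k)$ satisfies
$$\frac{v_j(\pi)}{w_j}\ \ge\ \frac{\check v_j(\pi(k)\setminus\{g\})}{w_k}.$$
Replacing $\check v_j$ by $\bar v_j$ or $\hat v_j$ defines *M[agno]-WEF1* and *M[opt]-WEF1*.

On a tree of height one, all three notions are ordinary WEF1.

**The algorithm.** We write $t_i$ for the number of items currently held by a non-root node $i$.

**Algorithm 1 (MWRR [7]).** Initially $\pi(1)=\mathcal G$, all other bundles are empty, and all items are available. While some item is available, perform the following iteration.

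1. Descend from the root to a leaf $x$, moving at each step to a child $i$ that minimizes $t_i/w_i$.
2. Let $x$ pick an available item $g$ that maximizes $u_x(g)$.
3. Add $g$ to the bundle of every non-root node on the path, and make $g$ unavailable.

A particular tie-breaking rule is specified in [7]. We allow any rule. The output is complete, since each item is given to all the nodes of one path from the root to a leaf.

*Example 1.* The root has two children: node 2, of weight 2, and leaf 3, of weight 1. Node 2 has two leaves, 4 and 5, each of weight 1. The utilities for $g_1,\dots,g_5$ are
$$u_3=(1,1,1,1,1),\qquad u_4=(5,4,3,3,3),\qquad u_5=(4,4,2,2,2).$$
With ties broken by index, the items $g_1,\dots,g_5$ are picked in this order by leaves $4,3,5,4,3$. Node 2 gains 5, then 2, then 3, so $v_2(\pi)/w_2=5$. It envies node 3, since $\check v_2(\{g_2,g_5\})/w_3=6$. This estimate falls to 2 when $g_2$ is removed.

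## 3 General additive valuations

### 3.1 MWRR guarantees M[pess]-WEF1

**Theorem 1 (Lucet et al. [7]).** *For any tree, positive weights, nonnegative additive utilities at the leaves and tie-breaking rule, MWRR returns an M[pess]-WEF1 allocation. More precisely, let $\pi$ be the allocation after any number of iterations, let $j,k$ be siblings with $\pi(k)\ne\emptyset$, and let $g^*$ be the first item received by $k$. Then*
$$\frac{v_j(\pi)}{w_j}\ \ge\ \frac{\check v_j(\pi(k)\setminus\{g^*\})}{w_k}.$$

*Proof.* For a threshold $\theta\ge0$, let

- $a(\theta)$ count the items of $\pi(j)$ worth more than $\theta$ to the leaf that picked them;
- $b(\theta)$ count the items of $\pi(k)\setminus\{g^*\}$ worth more than $\theta$ to every leaf of $j$.

We claim that $b(\theta)/w_k\le a(\theta)/w_j$. This is clear if $b(\theta)=0$. Otherwise, let $g$ be the last picked of the items counted by $b(\theta)$. Just before $g$ is picked,
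$$\frac{b(\theta)}{w_k}\ \le\ \frac{t_k}{w_k}\ \le\ \frac{t_j}{w_j}\ \le\ \frac{a(\theta)}{w_j}.\tag{2}$$
The first inequality holds because $k$ already has $g^*$ and the other $b(\theta)-1$ counted items. The second holds because the descent moves to $k$. The third holds because each item that $j$ has was picked by one of its leaves while $g$ was available, and so is worth more than $\theta$ to that leaf.

Now integrate the claim over $\theta\ge0$. An item of value $z$ is counted for $0\le\theta<z$, so it contributes $z$ to the integral. Hence $a$ integrates to $v_j(\pi)$ and, by (1), $b$ integrates to $\check v_j(\pi(k)\setminus\{g^*\})$. ∎

### 3.2 Comparison with earlier proofs

Every proof of this guarantee cited above uses the same two facts: the selected node minimizes $t_i/w_i$, and a leaf picks its best available item. The remaining work is to turn inequalities between numbers of picks into an inequality between utilities. With unequal weights, the picks of $j$ and $k$ interleave irregularly, and the earlier proofs keep track of this interleaving.

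- In [2, 7], the picks are grouped into phases. An induction carries the surplus of $j$ from one phase to the next, multiplied by a maximum over later phases.
- In [10], the two lists of picks are laid out as step functions of the normalized number of picks. One lemma compares the lengths of their domains, and another compares their values after a shift.
- In [8], the picks are grouped into phases and each phase receives a coefficient. The prefix sums of these coefficients are shown to be nonnegative. Abel's formula then concludes, because an agent's successive picks have nonincreasing values. This monotonicity fails for internal nodes (Example 1), so a further step would be needed on trees.

Our final integration is a relative of Abel summation. The saving comes from fixing the threshold first. The threshold singles out one iteration, and only the two counters at that iteration matter. We therefore never describe how the picks interleave, and we do not even number them. The tree also costs nothing extra, because the proof does not depend on which leaf of $j$ picks at which time.

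### 3.3 Shifted scores

Chakraborty, Segal-Halevi and Suksompong [4, Theorems 3.2 and 3.3] study monolevel picking sequences that minimize $(t_i+\lambda)/w_i$. They prove, following the template of [2], a guarantee called WEF$(1-\lambda,\lambda)$. The argument above gives this guarantee too, on any tree.

**Proposition 1.** *In the setting of Theorem 1, let $\lambda\in[0,1]$, and run MWRR with $(t_i+\lambda)/w_i$ in place of $t_i/w_i$. For siblings $j,k$ with $\pi(k)\neq\emptyset$, let $M=\max_{g\in\pi(k)}\check v_j(\{g\})$. Then*
$$\frac{v_j(\pi)+\lambda M}{w_j}\ \ge\ \frac{\check v_j(\pi(k))-(1-\lambda)M}{w_k}.$$

*Proof.* Define $a(\theta)$ as before, and let $b(\theta)$ count the items of the whole bundle $\pi(k)$ worth more than $\theta$ to every leaf of $j$. For $0\le\theta<M$ we have $b(\theta)\ge1$. Just before the last counted item is picked, $t_k\ge b(\theta)-1$, and $t_j\le a(\theta)$ as in (2). Hence
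$$\frac{b(\theta)-1+\lambda}{w_k}\ \le\ \frac{t_k+\lambda}{w_k}\ \le\ \frac{t_j+\lambda}{w_j}\ \le\ \frac{a(\theta)+\lambda}{w_j}.$$
Integrate over $[0,M)$. On this interval, $b$ integrates to $\check v_j(\pi(k))$ and $a$ integrates to at most $v_j(\pi)$. ∎

## 4 Identical additive valuations

Valuations are *root-child-common* if, for each child $i$ of the root, all the leaves of $i$ have the same utility function. This includes the case where all leaves of the tree have the same utility function.

**Corollary 1 ([7, Theorem 3]).** *Under root-child-common additive valuations and arbitrary positive weights, MWRR returns an allocation that is M[pess]-WEF1, M[agno]-WEF1 and M[opt]-WEF1. It runs in polynomial time whenever ties are broken in polynomial time, as they are in [7].*

*Proof.* All the leaves of a non-root node $j$ share one utility function $u$. Thus $\check v_j(S)=\bar v_j(S)=\hat v_j(S)=u(S)$ for every bundle $S$, and Theorem 1 gives all three properties. There are $m$ iterations. Each one scans the children of the nodes on one path and then the available items, which takes $O(n+m)$ operations apart from tie-breaking. ∎

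## 5 Conclusion

For additive leaves and utilitarian internal nodes, the pessimistic guarantee of MWRR reduces to the counting inequality (2), which is read off one iteration of the algorithm. The same argument covers monolevel Weighted Round Robin and its variants with shifted scores.

Pessimism enters at one point: a counted item must exceed the threshold for every leaf of $j$, whichever leaf happens to pick. It would be interesting to identify preference classes, broader than root-child-common valuations, in which the order of the picking leaves allows a similar count for the agnostic estimate.
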